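\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{On minimax divergence tests and the worst-case efficiency of composite likelihood}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A composite likelihood built from $K$ marginal densities assumes nothing about the rest of the joint distribution. We determine how much it can lose against the best test that assumes the same margins, when each is judged at its least favourable joint distribution. We consider independent replications, margins that are smooth in quadratic mean, and one restriction on a vector parameter. If the blocks of variables form a decomposable family, the Pitman efficiency of the unweighted composite likelihood is at least $4/(1+\sqrt K)^2$. This constant is sharp for every such family, even with optimal weights. For every other family the sharp constant is zero. Further, the likelihood of all $d$-variate margins has bounded loss against the best test based on given blocks of size at most $d$ if and only if $d$ exceeds their treewidth. We also construct a test from the smallest $\phi$-divergence between joint distributions with the prescribed margins. It requires a bounded divergence, a root-$n$ consistent initial estimator, and either decomposable blocks or a positive categorical model. With the $\chi^2_1$ critical value it has the nominal asymptotic size, and it is locally asymptotically maximin at all powers above a threshold, which is about one half at the usual levels.
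\end{abstract}

\noindent\underline{\textbf{AMS Subject Classification}}\textbf{:} 62F03, 62F05, 62C20, 62B10.

\section{Introduction}

Many statistical models are easy to describe for a few variables at a time and hard to describe for all of them together. Composite likelihood, which goes back to Besag (1974) and Lindsay (1988), meets this difficulty by multiplying low-dimensional densities; see Varin et al.\ (2011) for a review. A main argument in its favour is that only these densities have to be right (Xu and Reid, 2011). The price is a loss of efficiency. This loss has been studied by comparison with the full likelihood in particular models (Cox and Reid, 2004; Xu et al., 2016) and by optimizing weights (Lindsay et al., 2011). The full likelihood, however, uses the very assumptions that one wished to avoid. The natural competitor is the best procedure that assumes the same margins and nothing else.

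Divergence measures give a large supply of competitors to likelihood ratio tests (Pardo, 2006). Mart\'in, Pardo and Zografos (2016) brought them to composite likelihood. They treated the product of the component densities as a density, computed the $\phi$-divergence between its unrestricted and restricted fits, and looked for a member of this family that improves on the composite likelihood ratio test. With one restriction, all these tests are equivalent to first order once they are correctly calibrated. The calibration depends on the unspecified joint distribution. It is therefore natural to ask for the best test that can be built and calibrated from the margins alone, and for its advantage over composite likelihood.

This paper answers these questions in the minimax sense, for smooth marginal models, independent replications and one restriction with any number of nuisance parameters. The main result, Theorem \ref{main}, is that the smallest possible efficiency of a composite likelihood with $K$ blocks is
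\[
\frac{4}{(1+\sqrt K)^2}\quad\text{if the blocks are decomposable,}\qquad 0\quad\text{otherwise.}
\]
These values do not change if conditional components derived from the margins are allowed, with real weights chosen in knowledge of the joint distribution. Theorem \ref{width} determines how large the components must be to restore a guarantee. In particular, no composite likelihood of margins of fewer than all the variables has bounded loss against the best use of the bivariate margins. The benchmark comes from Theorem \ref{maximin}. For decomposable blocks, and for arbitrary blocks in positive categorical models, it bounds the power of all tests. Given an initial estimator, a new divergence test attains this bound at the powers of practical interest.

The minimax point of view is that of Huber (1964). Efficient estimation under marginal constraints, at a fixed joint distribution, was studied by Bickel et al.\ (1991). The closest work on unknown dependence is that of de Oliveira et al.\ (2026). They solve finite decision problems with several information sources, which correspond to disjoint blocks, and for two states they find the least informative joint experiment. Julier and Uhlmann (1997) and Cocci and Plagborg-M\o ller (2021) combine finitely many given estimates whose correlations are unknown. Here the blocks may overlap and the competitor is an arbitrary test. The duality in Lemma \ref{dual} is of the kind used for convex models by Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Decomposability enters through the extension theorem of Vorob'ev (1962). Our negative examples use the parity constraints of Tseitin (1968), in the way that links local consistency to treewidth in constraint satisfaction (Atserias et al., 2007). To our knowledge, the efficiency theorems and the test are new.

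Section \ref{S2} fixes the notation. Section \ref{S3} constructs least favourable joint models. Section \ref{S4} presents the divergence test, and Section \ref{S5} the efficiency theorems. Section \ref{S6} gives examples. The longer proofs are in the Appendix.

\section{Composite likelihood and minimum divergence}\label{S2}

Let $Y=(Y_1,\dots,Y_m)$ have coordinates in Polish spaces, each carrying a $\sigma$-finite measure. A \emph{design} is a family $\A=\{A_1,\dots,A_K\}$ of $K\ge2$ subsets, called blocks, which cover $\{1,\dots,m\}$ and none of which contains another. A \emph{marginal model} specifies a density $f_k(\cdot;\theta)$ of $Y_{A_k}$, with respect to the product measure, for each $k$ and each $\theta$ in an open set $\Theta\subseteq\R^p$. Let $\F(\theta)$ be the set of all joint laws with these margins. We assume that it is not empty. Its members need not have densities. The observations $y_1,\dots,y_n$ are independent, with a common unknown law in $\F(\theta)$. The problem is to test
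\begin{equation}\label{H0}
H_0:g(\theta)=0\quad\text{against}\quad H_1:g(\theta)\ne0,
\end{equation}
where $g$ is real valued and has a continuous gradient $G(\theta)\neq0$. The following condition is assumed throughout. We write $x^{\otimes2}=xx^T$.

\medskip\noindent(C1) Each map $\theta\mapsto f_k^{1/2}(\cdot;\theta)$ is continuously differentiable in $L^2$, with derivative $\frac12s_kf_k^{1/2}$, and $H(\theta)=\sum_kE_\theta[s_k^{\otimes2}]$ is nonsingular.

\medskip
When the argument $\theta$ is omitted, it is a fixed point $\theta_0$. The composite score is $u=\sum_ks_k$. Its sensitivity matrix is $H$, and its variability matrix at $P\in\F$ is $J(P)=E_P[u^{\otimes2}]$. Under the usual conditions, the maximum composite likelihood estimator $\widehat\theta_c$ has asymptotic covariance matrix $H^{-1}J(P)H^{-1}$. The largest asymptotic variance of $g(\widehat\theta_c)$ is then
\[
v_c=\sup_{P\in\F}G^TH^{-1}J(P)H^{-1}G .
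\]

A design is \emph{decomposable} if its blocks can be ordered so that, for $k\ge2$, the set $S_k=A_k\cap(A_1\cup\dots\cup A_{k-1})$ is contained in a single earlier block. Examples are disjoint blocks, moving windows in a series, and the edges of a tree. The design of all pairs is not decomposable when $m\ge3$. For a decomposable design, nonnegative integrable functions $d_k(y_{A_k})$ whose margins agree on intersections are the margins of their \emph{Markov extension}
\begin{equation}\label{markov}
d_1\prod_{k\ge2}\frac{d_k}{d_{S_k}} .
\end{equation}
Here $d_{S_k}$ is the margin of $d_k$ on $S_k$, $d_\emptyset$ is the common total mass, and $0/0=0$. We denote the Markov extension of the $f_k$ by $M$.

An \emph{additive function} is a sum $a=\sum_ka_k(Y_{A_k})$ with square integrable terms. Put
\[
b(a)=\sum_kE[a_ks_k],\qquad \sigma^2(a)=\sup_{P\in\F}\Var_P(a).
\]
We call $a$ bounded if its terms are bounded. In that case $b(a)$ is the gradient of $E_\theta[a]$. Define
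\begin{equation}\label{norm}
\|h\|_*=\sup\{h^Tb(a):\sigma(a)\le1\},\qquad v_*=\inf\{\sigma^2(a):b(a)=G\}.
\end{equation}
Bounded functions suffice in both definitions, because $\sigma(a)\le\sum_k(Ea_k^2)^{1/2}$ and $b$ maps them onto $\R^p$. Taking $a=G^TH^{-1}u$ shows that $v_*\le v_c$, and taking $a$ proportional to $h^Ts_k$ shows that $\|h\|_*^2\ge h^THh/K$. As a function of $G$, $v_*^{1/2}$ is a seminorm whose dual is $\|\cdot\|_*$. Hence, if $\|\cdot\|_*$ is finite, it is a norm and
\begin{equation}\label{dualnorm}
v_*^{1/2}=\max\{G^Th:\|h\|_*\le1\}.
\end{equation}

Let $\phi$ be convex on $[0,\infty)$, with $\phi(1)=\phi'(1)=0$, $0<\phi''(1)<\infty$ and $\phi(x)\le C(1+x)$. The divergence $D_\phi(P,P')=\int p'\phi(p/p')$, with the usual convention where $p'=0$, is then bounded. This class contains the Cressie--Read divergences with $-1<\lambda<0$, among them the choice $\lambda=-1/2$ recommended by Mart\'in et al.\ (2016). We measure the distance between two marginal specifications by
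\begin{equation}\label{Dstar}
D^*_\phi(\theta,\theta')=\inf\{D_\phi(P,P'):P\in\F(\theta),\ P'\in\F(\theta')\}.
\end{equation}
This quantity, like $v_c$ and $v_*$, depends only on the margins.

\section{Least favourable joint models}\label{S3}

A \emph{joint model} is a family $Q_\theta\in\F(\theta)$, defined near $\theta_0$ and differentiable in quadratic mean at $\theta_0$. Let $S$ be its score and $I$ its Fisher information. Since $E[S\mid Y_{A_k}]=s_k$, we have $I\succeq H/K$ and $b(a)=\mathrm{Cov}(a,S)$. Therefore
\begin{equation}\label{CR}
\|h\|_*^2\le h^TIh .
\end{equation}
To limit what any test can do we need joint models with small information and exactly the prescribed margins. For $P\in\F$, write $\Pi_kV=E_P[V\mid Y_{A_k}]$.

\begin{lemma}\label{lift}
Let the design be decomposable. For every $P\in\F$, $V\in L^2(P)^p$ and $0<\eps<1$ there is a joint model with $Q_{\theta_0}=(1-\eps)P+\eps M$ and
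\begin{equation}\label{liftbound}
I\preceq(1-\eps)E_P[V^{\otimes2}]+\frac1\eps\sum_kE\big[(s_k-(1-\eps)\Pi_kV)^{\otimes2}\big].
\end{equation}
\end{lemma}

The proof is in Section \ref{A1}. The lemma gives a comparison of covariance matrices. Let
\[
D(P)=\sup_a\frac{\Var_P(\sum_ka_k)}{\sum_k\Var(a_k)}\le K
\]
be the largest variance inflation under $P$.

\begin{theorem}\label{matrix}
Let the design be decomposable. For every $P\in\F$ and $0<\eps<1$ there is a joint model with $Q_{\theta_0}=(1-\eps)P+\eps M$ and
\[
I^{-1}\succeq\frac4\kappa\,H^{-1}J(P)H^{-1},\qquad \kappa=\frac{D(P)}\eps+\frac1{1-\eps}.
\]
The smallest value of $\kappa$ is $(1+\sqrt{D(P)})^2$.
\end{theorem}

\begin{proof}
Write $D=D(P)$ and $J=J(P)$. For a centred $T\in L^2(P)$,
\[
\sum_kE(\Pi_kT)^2=E_P\Big[T\sum_k\Pi_kT\Big]\le\Big(E_P[T^2]\,D\sum_kE(\Pi_kT)^2\Big)^{1/2}.
\]
Hence $\sum_kE[(\Pi_ku)^{\otimes2}]\preceq DJ$. Also $\sum_kE[s_k(\Pi_ku)^T]=J$. Lemma \ref{lift} with $V=cu/(1-\eps)$ now gives
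\begin{equation}\label{key}
I\preceq\frac{c^2J}{1-\eps}+\frac{H-2cJ+c^2DJ}{\eps}.
\end{equation}
For $c=1/(\eps\kappa)$ the right side is $H/\eps-J/(\eps^2\kappa)$. Every eigenvalue $x$ of $H^{-1/2}JH^{-1/2}$ satisfies $0\le x\le D<\eps\kappa$, so that $\{1/\eps-x/(\eps^2\kappa)\}^{-1}\ge4x/\kappa$. Inversion of (\ref{key}) proves the inequality. The minimum of $\kappa$ is reached at $\eps=\sqrt D/(1+\sqrt D)$.
\end{proof}

\begin{remark}
Theorem \ref{matrix} applies to any number of restrictions. If $J(P)$ is nonsingular, the noncentrality parameter of an efficient test in the model $Q_\theta$ is at most $\kappa/4$ times that of the composite Wald test under $P$. The comparison involves only a weakening of the dependence $P$ towards $M$. When $D(P)$ is bounded, it does not deteriorate with the number of blocks.
\end{remark}

The next lemma shows that (\ref{CR}) is sharp under the following condition.

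\medskip\noindent(C2) Either the design is decomposable, or the sample space is finite and every $\F(\theta)$ contains a strictly positive law.

\begin{lemma}\label{dual}
Assume (C2).

(a) For every $h$, $\|h\|_*^2$ is finite and is the infimum of $h^TIh$ over all joint models.

(b) For a bounded additive $a$, $\sigma_\theta(a)$ is continuous in $\theta$. The function $v_*(\theta)$ is lower semicontinuous.
\end{lemma}

The proof is in Section \ref{A2}.

\section{Hypothesis testing: Composite null hypothesis}\label{S4}

In a regular parametric model a $\phi$-divergence is locally the quadratic form of the Fisher information. For (\ref{Dstar}) this role is played by the norm $\|\cdot\|_*$.

\begin{theorem}\label{expansion}
Assume (C2). If $\sqrt n(\theta_n-\theta_0)\to h$ and $\sqrt n(\theta_n'-\theta_0)\to h'$, then
\[
\frac{2n}{\phi''(1)}D^*_\phi(\theta_n,\theta'_n)\longrightarrow\|h-h'\|_*^2 .
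\]
\end{theorem}

The proof is in Section \ref{A3}. The test starts from an initial estimator, for which $\widehat\theta_c$ is the natural candidate.

\medskip\noindent(C3) There is a $\Theta$-valued estimator $\bar\theta$ such that $\sqrt n(\bar\theta-\theta)$ is bounded in probability, uniformly over $\theta$ in compact sets and $P\in\F(\theta)$.

\medskip
Let $a_{n,\theta}$ be a bounded additive function, centred under $\theta$, that nearly attains $v_*(\theta)$ in (\ref{norm}). The precise choice is made in Section \ref{A4}. Put
\[
\widehat\theta_*=\bar\theta+\frac{G(\bar\theta)}{|G(\bar\theta)|^2}\,\frac1n\sum_{i=1}^na_{n,\bar\theta}(y_i),
\]
with $\widehat\theta_*=\bar\theta$ if this point is outside $\Theta$. The test statistic is
\begin{equation}\label{T}
T^*_{\phi,n}=\frac{2n}{\phi''(1)}\inf\big\{D^*_\phi(\widehat\theta_*,\theta):g(\theta)=0,\ |\theta-\widehat\theta_*|\le n^{-1/4}\big\},
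\end{equation}
where $\inf\emptyset=\infty$.

Fix $\theta_0$ with $g(\theta_0)=0$. A \emph{local sequence} consists of laws $P_n\in\F(\theta_n)$ with $\sqrt n(\theta_n-\theta_0)$ bounded. The \emph{asymptotic size} of a sequence of tests is the supremum, over local sequences with $g(\theta_n)=0$, of the upper limit of the rejection probability. Its \emph{guaranteed power} at $\Delta>0$ is the infimum, over local sequences with $\sqrt n|g(\theta_n)|\to\Delta$, of the lower limit of that probability. Let $z$ be the upper $\alpha/2$ point of a standard normal variable $Z$, and let $\pi_\alpha(\delta)=\Pr(|Z+\delta|>z)$.

\begin{theorem}\label{maximin}
Assume (C2), and put $\delta=\Delta/v_*^{1/2}$. The following holds at every null point $\theta_0$.

(a) Every sequence of tests of (\ref{H0}) with asymptotic size at most $\alpha$ has guaranteed power at most $\pi_\alpha(\delta)$.

(b) Under (C3), the test that rejects when $T^*_{\phi,n}>z^2$ has asymptotic size $\alpha$. Its guaranteed power is $\pi_\alpha(\delta)$ whenever $\delta\tanh(\delta z)\ge z$.
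\end{theorem}

The proof is in Section \ref{A4}.

\begin{remark}
For $\alpha=0.05$ the condition in (b) holds whenever $\pi_\alpha(\delta)\ge0.51$. The test does not estimate $J(P)$. Apart from $\bar\theta$, it uses the data only through averages computed within each block.
\end{remark}

\section{Efficiency of composite likelihood}\label{S5}

Under the usual conditions, the composite likelihood ratio statistic for (\ref{H0}) and the statistics of Mart\'in et al.\ (2016) are asymptotically constant multiples of $ng(\widehat\theta_c)^2$. With correct critical values, their smallest limiting power is $\pi_\alpha(\Delta/v_c^{1/2})$. In the setting of Theorem \ref{maximin}, the ratio $v_*/v_c$ is therefore their Pitman efficiency relative to the best test: it is the limiting ratio of the sample sizes that guarantee the same power. We also put
\[
\beta=\frac{v_c}{G^TH^{-1}G}.
\]
This is the largest value, over $P\in\F$, of the weight that multiplies $\chi_1^2$ in the null limit of the composite likelihood ratio statistic.

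One may hope to do better with other weights or with conditional components. Let $p=1$ and $g(\theta)=\theta$. Call $B$ a \emph{face} if it is contained in a block, and let $s_B$ be the score of $Y_B$. Any product of real powers of marginal and conditional densities derived from the $f_k$ has a score of the form $\sum_Bw_Bs_B$. Define
\[
v_w=\sup_{P\in\F}\ \inf\Big\{\Var_P\Big(\sum_Bw_Bs_B\Big):\sum_Bw_BE[s_B^2]=1\Big\}\le v_c .
\]
This is the largest variance of the best such composite likelihood, when its weights may depend on $P$.

\begin{theorem}\label{main}
Let $\A$ be a design with $K$ blocks, and put
\[
e_K(\beta)=\frac{K^2}{\beta\,\big(\sqrt\beta+\sqrt{(K-1)(K-\beta)}\big)^2},\qquad 1\le\beta\le K .
\]

(a) If $\A$ is decomposable, then for every marginal model, every $g$ and every $\theta_0$ we have $1\le\beta\le K$ and
\[
\frac{v_*}{v_c}\ge e_K(\beta)\ge\min_{[1,K]}e_K=\frac4{(1+\sqrt K)^2}.
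\]

(b) If $\A$ is decomposable and $1\le\beta_0\le K$, there is a sequence of one-parameter models on finite sample spaces along which $\beta\to\beta_0$ and both $v_*/v_c$ and $v_*/v_w$ tend to $e_K(\beta_0)$.

(c) If $\A$ is not decomposable, there is a sequence of one-parameter models on a finite sample space, satisfying (C2), along which both ratios tend to zero.
\end{theorem}

\begin{proof}[Proof of (a)]
Let $h=H^{-1}G$, and rescale $g$ so that $G^Th=h^THh=1$. Then $\beta=v_c=\sup_Ph^TJ(P)h\le K$, and $v_*\ge\|h\|_*^{-2}$ by (\ref{dualnorm}). Combine (\ref{CR}) with (\ref{key}), use $D\le K$, minimize over $\eps$, and let $h^TJ(P)h$ tend to $\beta$. For every $c\ge0$ this gives
\begin{equation}\label{c}
\|h\|_*\le c\sqrt\beta+\sqrt{1-2c\beta+c^2K\beta}.
\end{equation}
The choice $c=0$ shows that $\beta\ge v_*\ge1$. We may therefore take
\[
c=\frac1K\left(1-\sqrt{\frac{K-\beta}{\beta(K-1)}}\right)\ge0 .
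\]
The expression under the last root in (\ref{c}) is then $(K-\beta)/(K-1)$, and
\[
\|h\|_*\le\frac{\sqrt\beta+\sqrt{(K-1)(K-\beta)}}K .
\]
This proves $v_*/v_c\ge e_K(\beta)$. If $\beta=K\cos^2\omega$ with $0\le\omega<\pi/2$, then
\[
e_K(\beta)^{-1/2}=\tfrac12\big(1+\cos2\omega+\sqrt{K-1}\,\sin2\omega\big)\le\tfrac12(1+\sqrt K),
\]
with equality at $\beta=(K+\sqrt K)/2$.
\end{proof}

Parts (b) and (c) are proved in Sections \ref{A5} and \ref{A6}.

\begin{remark}
Since $e_K(1)=e_K(K)=1$, composite likelihood with a decomposable design is exactly minimax at both ends of the range of $\beta$. The case $c=0$ of (\ref{c}) is a local form of the subadditivity of the squared Hellinger distance over Bayesian networks (Daskalakis and Pan, 2017).
\end{remark}

When the design is not decomposable, one can try to compensate by modelling larger margins. The \emph{graph} of $\A$ joins two variables if they share a block. Its \emph{treewidth} is less than $d$ exactly when the blocks of $\A$ are faces of a decomposable design whose blocks have at most $d$ elements. We write $v_c^{(d)}$ and $v_w^{(d)}$ for the variances associated with the design of all $d$-element sets. We write $v_*(\A)$ for the variance (\ref{norm}) of a competitor who assumes only the margins on $\A$.

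\begin{theorem}\label{width}
Let $2\le d<m$, and let the blocks of $\A$ have at most $d$ elements.

(a) If the graph of $\A$ has treewidth less than $d$, then every model for the $d$-variate margins satisfies
\[
v_*(\A)\ge v_c^{(d)}\Big/\Big\{m\binom md\Big\}.
\]

(b) Otherwise, $v_*(\A)/v_w^{(d)}\to0$ along a sequence of strictly positive one-parameter models on a finite sample space.
\end{theorem}

The proof is in Section \ref{A6}. The complete graph has treewidth $m-1$. Thus even the optimally weighted likelihood of all $(m-1)$-variate margins can be arbitrarily worse than a test that assumes only the bivariate ones. For neighbouring pairs on an $L\times L$ lattice, the order needed for a guarantee is $L+1$.

\section{Numerical examples}\label{S6}

\paragraph{Two bivariate normal blocks.}
In the example of Mart\'in et al.\ (2016), $(Y_1,Y_2)$ and $(Y_3,Y_4)$ are normal with unknown means, unit variances and a common correlation $\rho$. The null hypothesis is $\rho=\rho_0$. If $U_k$ and $W_k$ are the standardized sum and difference in block $k$, its score for $\rho$ is
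\[
\frac{U_k^2-1}{2(1+\rho)}-\frac{W_k^2-1}{2(1-\rho)}.
\]
It has variance $(1+\rho^2)/(1-\rho^2)^2$ and is orthogonal to that block's scores for the means. In their simulations the joint law is normal and all correlations between blocks are $2\rho$. Then $U_1$ and $U_2$ have correlation $4\rho/(1+\rho)$, and the other pairs among $U_1,U_2,W_1,W_2$ are uncorrelated. The weight of $\chi_1^2$ in the null limit of their statistics is therefore
\[
1+\frac{8\rho^2(1-\rho)^2}{(1+\rho)^2(1+\rho^2)},
\]
and not $1$ as stated there. At nominal level $0.05$, the limiting sizes for $\rho_0=-0.1$ and $\rho_0=0.2$ are $0.064$ and $0.066$. They agree with the values $0.0645$ and $0.0662$ reported for the composite likelihood ratio test with $n=300$.

The margins also allow the second block to be a translate of the first. Hence $\beta=K=2$, and the limiting size can reach $0.166$. Theorem \ref{main}(a) gives $v_*=v_c=(1-\rho^2)^2/(1+\rho^2)$. In this example their statistics, divided by two, have the size and the guaranteed power of Theorem \ref{maximin}(b).

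\paragraph{A common normal mean.}
Let $Y_k\sim N(\theta,\tau_k^2)$, $k=1,\dots,K$, where $\tau_1$ is the smallest standard deviation. The estimator $\widehat\theta_c$ is the inverse-variance weighted mean, and $v_c=(\sum_k\tau_k^{-1})^2/(\sum_k\tau_k^{-2})^2$. We have $v_*=\tau_1^2$, since each $Y_k$ might be $Y_1$ plus independent noise. The constant $4/(1+\sqrt K)^2$ is attained when $\tau_k=(1+\sqrt K)\tau_1$ for $k\ge2$. Its values for $K=2,3,4,9$ are $0.686$, $0.536$, $0.444$ and $0.250$. Here a change of weights removes the loss, which is not so in Theorem \ref{main}(b).

\paragraph{Three normal pairs.}
Let all pairs of $(Y_1,Y_2,Y_3)$ be normal, with means $(\theta,0,0)$, unit variances and a known correlation $\rho\in(-1/2,1)$. The pairwise estimator is the average of $Y_1-\rho(Y_2+Y_3)/2$, so $v_c=1-3\rho^2/2+\rho^3/2$. The average of $Y_1-\rho(Y_2+Y_3)/(1+\rho)$ has the same variance under all joint laws, and it is efficient under the normal one. Hence $v_*=(1-\rho)(1+2\rho)/(1+\rho)$. As $\rho\to-1/2$, $v_*\to0$ while $v_c\to9/16$.

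\section{Conclusions}

For smooth marginal models and one restriction, the worst-case efficiency of composite likelihood depends only on the number of blocks and on whether they are decomposable. Neither the weights nor the choice of $\phi$ in the existing divergence tests can change it. Under (C1)--(C3), the loss is removed by estimating with a minimax additive function and by minimizing the divergence over all joint laws with the given margins.

Several questions remain. For more than one restriction we have the comparison in Theorem \ref{matrix}, but no exact maximin test. Theorem \ref{maximin} does not cover continuous data with a design that is not decomposable. All limits are for fixed $m$. Finally, (\ref{norm}) and (\ref{Dstar}) are convex problems that involve joint laws, and we make no claim that they can be solved quickly when $m$ is large.

\section{Appendix}

\subsection{Proof of Lemma \ref{lift}}\label{A1}

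Put $t=\theta-\theta_0$. We use the following chain rule. Suppose that $\xi_t=\xi_0+t^T\dot\xi+o(|t|)$ in an $L^2$ space of Hilbert-valued functions. Let $\Phi$ be Lipschitz, and differentiable at $\xi_0(x)$ for almost every $x$ with $\dot\xi(x)\ne0$. Then $\Phi(\xi_t)$ is differentiable in $L^2$ at $t=0$, with the pointwise derivative. Indeed, the Lipschitz property removes the remainder, and dominated convergence applies to $\Phi(\xi_0+t^T\dot\xi)$.

\emph{Step 1: Markov extensions.} Let $d_k(\cdot;\theta)$ be as in (\ref{markov}), and differentiable in quadratic mean at $\theta_0$ with scores $u_k$. We show that their Markov extension is differentiable in quadratic mean, with score
\begin{equation}\label{mscore}
u_1+\sum_{k\ge2}\big(u_k-E[u_k\mid Y_{S_k}]\big).
\end{equation}
Suppose that this holds for the first $k-1$ blocks. For a fixed value of $y_{S_k}$, let $\xi$ be the square root of their extension and $\zeta$ the square root of $d_k$, regarded as $L^2$ functions of their other variables. They have equal norms. The square root of the next extension is therefore
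\[
\Phi(\xi,\zeta)=\frac{\sqrt2\;\xi\otimes\zeta}{(\|\xi\|^2+\|\zeta\|^2)^{1/2}},\qquad\Phi(0,0)=0 .
\]
This map is continuous and has a bounded derivative away from the origin, so it is Lipschitz. Where $\xi$ and $\zeta$ vanish at $\theta_0$, so do their derivatives. Thus the chain rule applies. The two scores have the same conditional mean given $Y_{S_k}$, namely the score of the common margin, and differentiation gives (\ref{mscore}).

Each term of (\ref{mscore}) after the first has mean zero given the earlier blocks. The terms are thus orthogonal, and the second moment matrix of (\ref{mscore}) under the extension is at most $\sum_k\int u_k^{\otimes2}d_k$.

\emph{Step 2: The perturbation of $P$.} Let $r_k=f_k(\cdot;\theta)/f_k(\cdot;\theta_0)$, and define
\[
E_t=\{|t^TV|\le\eps/4\text{ and }r_k\ge1-\eps/2\text{ for all }k\},\qquad w_t=(1+t^TV)1_{E_t}.
\]
Since $V$ and $s_k$ are square integrable and $r_k^{1/2}=1+\frac12t^Ts_k+o(|t|)$ in $L^2(P)$, we have $P(E_t^c)=o(|t|^2)$. Consequently, in $L^2(P)$,
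\[
w_t=1+t^TV+o(|t|),\qquad w_t^{1/2}=1+\tfrac12t^TV+o(|t|).
\]
Let $R_\theta=(1-\eps)w_tP$. The part of the $k$th margin not supplied by $R_\theta$ is
\[
d_k(\cdot;\theta)=f_k(\cdot;\theta)-(1-\eps)(\Pi_kw_t)f_k(\cdot;\theta_0).
\]
On $\{r_k<1-\eps/2\}$ we have $\Pi_kw_t=0$. On $\{r_k\ge1-\eps/2\}$ we have $r_k-(1-\eps)\Pi_kw_t\ge\eps/4$. Hence $d_k\ge0$. The $d_k$ agree on intersections, since they are the margins of a difference of two measures. At $\theta_0$ they equal $\eps f_k$.

The function $(x,w)\mapsto\{x^2-(1-\eps)w\}^{1/2}$ is Lipschitz on the set $x\ge(1-\eps/2)^{1/2}$, $0\le w\le1+\eps/4$, and is differentiable at the interior point $(1,1)$. Extend it to a Lipschitz function on $\R^2$, and apply the chain rule to $(r_k^{1/2},\Pi_kw_t)$. On $\{r_k<1-\eps/2\}$ the extension introduces a bounded error, on a set of probability $o(|t|^2)$. On $\{f_k(\cdot;\theta_0)=0\}$ the mass of $d_k$ is $o(|t|^2)$ by (C1). Thus $d_k$ is differentiable in quadratic mean, with score
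\[
u_k=\{s_k-(1-\eps)\Pi_kV\}/\eps .
\]

\emph{Step 3: The joint model.} Let $Q_\theta$ be the sum of $R_\theta$ and the Markov extension of the $d_k$. It belongs to $\F(\theta)$ and equals $(1-\eps)P+\eps M$ at $\theta_0$. The chain rule for $(x_1^2+x_2^2)^{1/2}$ shows that it is differentiable in quadratic mean. Its score is the average of $V$ and (\ref{mscore}), weighted by the densities of the two summands. Jensen's inequality and Step 1 give (\ref{liftbound}). \qed

\subsection{Proof of Lemma \ref{dual}}\label{A2}

(a) In the finite case of (C2), let $\Lambda$ be the linear map from signed measures to their margins, and let $f(\theta)$ be the vector of prescribed margins. For a strictly positive $Q\in\F$, let $\Lambda_Q^{-}$ be the linear right inverse of $\Lambda$, on its range, that minimizes $\sum_y\nu(y)^2/Q(y)$. Then
\begin{equation}\label{finite}
Q_\theta=Q+\Lambda_Q^{-}\{f(\theta)-f(\theta_0)\}
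\end{equation}
is a joint model, with $h^TIh=\min\{\sum\nu^2/Q:\Lambda\nu=\dot fh\}$. In the decomposable case Lemma \ref{lift} provides a joint model. In both cases $\|h\|_*<\infty$ by (\ref{CR}).

The set $\F$ is convex and weakly compact. The map $P\mapsto\Var_P(a)$ is affine on $\F$, because the mean of $a$ is fixed. It is continuous, because each $a_k$ can be approximated in $L^2(f_k)$ by bounded continuous functions. The minimax theorem of Fan (1953) allows an exchange of extrema for a function that is convex and continuous on a compact convex set and concave in its other argument. It gives
\[
\|h\|_*^2=\sup_a\min_{P\in\F}\{2h^Tb(a)-\Var_P(a)\}=\min_{P\in\F}\sup_a\{2h^Tb(a)-\Var_P(a)\}.
\]
For a minimizing $P$ we have $\{h^Tb(a)\}^2\le\|h\|_*^2\Var_P(a)$ for all $a$. By the Riesz theorem there is a centred $V_0$ with $E_P[V_0a]=h^Tb(a)$ for all $a$ and $E_P[V_0^2]\le\|h\|_*^2$. In particular, $\Pi_kV_0=h^Ts_k$.

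Let $h\ne0$. In the decomposable case, Lemma \ref{lift} with $V=hV_0/|h|^2$ gives
\[
h^TIh\le(1-\eps)\|h\|_*^2+\eps h^THh .
\]
In the finite case, fix a positive $Q^\circ\in\F$ and a solution $\nu^\circ$ of $\Lambda\nu^\circ=\dot fh$. Use (\ref{finite}) with $Q=(1-\eps)P+\eps Q^\circ$, and take $\nu=(1-\eps)V_0P+\eps\nu^\circ$. By convexity,
\[
h^TIh\le(1-\eps)\|h\|_*^2+\eps\sum(\nu^\circ)^2/Q^\circ .
\]
Letting $\eps\to0$ proves (a).

(b) For any $\theta,\theta'$ and $P\in\F(\theta)$ there is $P'\in\F(\theta')$ with
\begin{equation}\label{TV}
\|P-P'\|_1\le C\sum_k\|f_k(\cdot;\theta)-f_k(\cdot;\theta')\|_1 .
\end{equation}
In the finite case this follows from the bound of Hoffman (1952): the distance to a nonempty polyhedron with a fixed constraint matrix is at most a constant times the violation of its constraints. In the decomposable case, multiply $P$ by $\min\{1,\min_kf_k(\cdot;\theta')/f_k(\cdot;\theta)\}$. The resulting margins are at most $f_k(\cdot;\theta')$, and the mass removed is at most $\sum_k\int\{f_k(\cdot;\theta)-f_k(\cdot;\theta')\}_+$. Adding the Markov extension of the deficits gives $P'$. The continuity of $\sigma_\theta(a)$ follows from (\ref{TV}).

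By (\ref{dualnorm}), it remains to show that $\theta\mapsto\|h\|_{*,\theta}$ is upper semicontinuous for each $h$. In the finite case, the information of (\ref{finite}) is continuous in $\theta$, so this follows from (a) and (\ref{CR}).

In the decomposable case, choose $P$, $\eps$ and $V$ so that the right side of (\ref{liftbound}), evaluated at $h$, is within $\eta$ of $\|h\|_*^2$. By truncation we may take $V$ bounded. By (\ref{TV}) there are $P_\theta\in\F(\theta)$ tending to $P$ in total variation as $\theta\to\theta_0$. The functions $f_k(\cdot;\theta)E_{P_\theta}[V\mid Y_{A_k}]$ then converge in $L^1$ and are bounded by a constant times $f_k(\cdot;\theta)$. Hence $f_k^{1/2}(\cdot;\theta)E_{P_\theta}[V\mid Y_{A_k}]$ converges in $L^2$. So does $s_kf_k^{1/2}$, by (C1). The right side of (\ref{liftbound}) at $(\theta,P_\theta)$ therefore converges to its value at $(\theta_0,P)$. Since it bounds $\|h\|_{*,\theta}^2$, the proof is complete. \qed

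\subsection{Proof of Theorem \ref{expansion}}\label{A3}

Write $\phi(x^2)=(x-1)^2\psi(x)$. The assumptions on $\phi$ imply that $\psi$ lies between two positive constants and that $\psi(x)\to2\phi''(1)$ as $x\to1$. In a joint model with densities $q_\theta$,
\[
\sqrt n\,(q_{\theta_n}^{1/2}-q_{\theta_n'}^{1/2})\to\tfrac12(h-h')^TSq_{\theta_0}^{1/2}\quad\text{in }L^2,
\]
and $q_{\theta_n}/q_{\theta_n'}\to1$ in $Q_{\theta_0}$-probability. Hence
\[
\frac{2n}{\phi''(1)}D_\phi(Q_{\theta_n},Q_{\theta_n'})\to(h-h')^TI(h-h').
\]
By Lemma \ref{dual}(a), the upper limit in the theorem is at most $\|h-h'\|_*^2$.

For the lower limit, the convex conjugate of $\phi$ satisfies $\phi^*(w)=w+w^2/\{2\phi''(1)\}+o(w^2)$ as $w\to0$. Also $D_\phi(P,P')\ge E_P[w]-E_{P'}[\phi^*(w)]$ for every uniformly small function $w$. Take $w=\phi''(1)a/\sqrt n$, with $a$ bounded, additive and centred under $\theta_0$. Uniformly over $P\in\F(\theta_n)$ and $P'\in\F(\theta_n')$,
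\[
\frac{2n}{\phi''(1)}D_\phi(P,P')\ge2\sqrt n\,(E_{\theta_n}[a]-E_{\theta'_n}[a])-\sigma^2_{\theta_n'}(a)+o(1).
\]
By Lemma \ref{dual}(b), the right side tends to $2(h-h')^Tb(a)-\sigma^2(a)$. The supremum over $a$ is $\|h-h'\|_*^2$. \qed

\subsection{Proof of Theorem \ref{maximin}}\label{A4}

(a) By (\ref{dualnorm}) there is $h$ with $G^Th=\Delta$ and $\|h\|_*=\delta$. By Lemma \ref{dual}, for each $\eta>0$ there is a joint model with $\tau^2=h^TIh\le\delta^2+\eta$. Consider the equal mixture of the sample laws at $\theta_0\pm h/\sqrt n$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), it is contiguous to the sample law at $\theta_0$. Under the latter, its likelihood ratio converges in distribution to $e^{-\tau^2/2}\cosh(\tau Z)$. By the Neyman--Pearson lemma, the upper limit of the average of the two powers is at most $\pi_\alpha(\tau)$. Now let $\eta\to0$.

(b) \emph{Step 1: Choice of the additive function.} Fix $\eta>0$. At any $\theta_1\in\Theta$, choose a bounded additive $a$ with $b_{\theta_1}(a)=G(\theta_1)$ and $\sigma^2_{\theta_1}(a)<(1+\eta)v_*(\theta_1)$. Choose also bounded additive $c_1,\dots,c_p$ whose images under $b_{\theta_1}$ form a basis. Near $\theta_1$ there are continuous coefficients $\lambda_l(\theta)$, vanishing at $\theta_1$, such that $a_\theta=a+\sum_l\lambda_l(\theta)c_l$ satisfies
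\begin{equation}\label{atheta}
b_\theta(a_\theta)=G(\theta),\qquad\sigma_\theta^2(a_\theta)\le(1+\eta)v_*(\theta).
\end{equation}
The inequality holds near $\theta_1$ by Lemma \ref{dual}(b). Since $v_*(\theta)\le\sigma^2_\theta(a_\theta)$ and $\eta$ is arbitrary, this construction also shows that $v_*$ is upper semicontinuous, and hence continuous.

Both conditions in (\ref{atheta}) are convex in $a_\theta$. A locally finite partition of unity therefore gives a family satisfying them on all of $\Theta$. Centre $a_\theta$ under $\theta$. On each compact set it is then a finite sum $\sum_l\lambda_l(\theta)(c_l-E_\theta[c_l])$, with $\lambda_l$ continuous, $c_l$ bounded and $E_\theta[c_l]$ continuously differentiable. By (C3) and Chebyshev's inequality,
\begin{equation}\label{linear}
\frac1n\sum_ia_{\bar\theta}(y_i)=\frac1n\sum_ia_\theta(y_i)-G(\theta)^T(\bar\theta-\theta)+o_P(n^{-1/2}),
\end{equation}
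uniformly over $\theta$ in compact sets and $P\in\F(\theta)$.

Take increasing compact sets $\Theta_j$ whose interiors cover $\Theta$, and let $a^{(j)}_\theta$ be the family for $\eta=1/j$. Choose $n_1<n_2<\cdots$ so that the following holds on $\Theta_j$ for $n\ge n_j$: the remainder in (\ref{linear}) exceeds $n^{-1/2}/j$ in absolute value with probability at most $1/j$, and $|a^{(j)}_\theta|\le\sqrt n/j$. Set $a_{n,\theta}=a_\theta^{(j)}$ for $n_j\le n<n_{j+1}$. This choice does not depend on $\theta_0$.

Along every local sequence, $\sqrt n(\widehat\theta_*-\theta_0)$ is now bounded in probability, and
\[
\sqrt n\{g(\widehat\theta_*)-g(\theta_n)\}=\frac1{\sqrt n}\sum_ia_{n,\theta_n}(y_i)+o_P(1).
\]
By Lindeberg's theorem, every subsequence has a further subsequence on which this converges to $N(0,v)$, with $0\le v\le v_*$. The value $v=v_*$ occurs for $\theta_n=\theta_0$ and suitable $P_n$, because $\sigma^2(a_{n,\theta_0})\ge v_*$.

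\emph{Step 2: The statistic.} Replace $\widehat\theta_*$ in (\ref{T}) by a deterministic sequence $\vartheta_n$ with $\sqrt n(\vartheta_n-\theta_0)\to h$. Every $h'$ with $G^Th'=0$ is a limit of vectors $\sqrt n(\theta_n'-\theta_0)$ with $g(\theta_n')=0$, and all such limits satisfy $G^Th'=0$. In particular, Theorem \ref{expansion} shows that (\ref{T}) stays bounded. The lower bound on $\psi$ and (C1) give, near $\theta_0$,
\[
D_\phi^*(\theta,\theta')\ge c\max_k\|f_k^{1/2}(\cdot;\theta)-f_k^{1/2}(\cdot;\theta')\|_2^2\ge c'|\theta-\theta'|^2,
\]
with $c,c'>0$. Near-minimizers in (\ref{T}) are thus within $O(n^{-1/2})$ of $\theta_0$. By Theorem \ref{expansion} and (\ref{dualnorm}), the expression (\ref{T}) tends to
\[
\min_{G^Th'=0}\|h-h'\|_*^2=(G^Th)^2/v_* .
\]
It follows that $T^*_{\phi,n}=ng(\widehat\theta_*)^2/v_*+o_P(1)$ along local sequences.

\emph{Step 3: Size and power.} The null limits are $(v/v_*)\chi_1^2$, so the asymptotic size is $\alpha$. Suppose that $\delta\tanh(\delta z)\ge z$, which implies $\delta>z$. If $v=0$, the limiting power is one. Otherwise put $w=(v_*/v)^{1/2}\ge1$. The limiting power is
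\[
\Pr\{Z<w(\delta-z)\}+\Pr\{Z>w(\delta+z)\}.
\]
Its derivative in $w$ is nonnegative exactly when $\delta\tanh(w^2\delta z)\ge z$, which holds for all $w\ge1$. The power is therefore at least $\pi_\alpha(\delta)$, and (a) gives equality for the guaranteed power. \qed

\subsection{Proof of Theorem \ref{main}(b)}\label{A5}

Let $L\ge2$ be an integer, and let every $Y_j$ take values in the cyclic group of order $2L^K$, with its uniform probability measure. Choose disjoint subsets of the group with probabilities $L^{-1},\dots,L^{-K}$. Let $\psi_j$ equal $L^{j/2}$ on half of the $j$th subset, $-L^{j/2}$ on the other half, and zero elsewhere. The $\psi_j$ are centred and orthonormal. For any two uniform variables $X$ and $X'$, however dependent, and $j\ne l$,
\begin{equation}\label{scales}
|E[\psi_j(X)\psi_l(X')]|\le L^{(j+l)/2}L^{-\max(j,l)}\le L^{-1/2}.
\end{equation}
Put $X_k=\sum_{j\in A_k}Y_j$. For $t\in[0,1]$ and $\theta$ near $\theta_0=0$, define
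\[
f_k=1+\theta s_k,\qquad s_k=\psi_k(X_k)+t\sum_{j\ne k}\psi_j(X_k).
\]
Every proper subset of a block has a uniform margin, so its score is zero.

Any joint law of $X=(X_1,\dots,X_K)$ with the margins induced by the $f_k$ is realized by a member of $\F(\theta)$. To see this, condition on $X$ and visit the blocks in a decomposable order. Draw the variables in the nonempty set $A_k\setminus S_k$ uniformly, subject to the block having sum $X_k$. By induction, $Y_{A_k}$ is uniform subject to this sum. Indeed, $S_k$ is a proper subset of an earlier block, so $Y_{S_k}$ is uniform given $X$.

Write $\iota=1+(K-1)t^2$ and $\tau=1+(K-1)t$. Then $E[s_k^2]=\iota$ and $H=K\iota$. Under the law with $X_1=\dots=X_K$, the coefficients of $\sum_kw_ks_k$ in the basis $(\psi_j)$ add up to $\tau\sum_kw_k$. Its variance is thus at least $\tau^2(\sum_kw_k)^2/K$, and $v_w\ge\tau^2/(K\iota^2)$.

Under any $P\in\F$, the terms of $u$ that involve a given $\psi_j$ have a sum of norm at most $\tau$. By (\ref{scales}), $J(P)\le K\tau^2(1+KL^{-1/2})$. Hence, as $L\to\infty$, both $v_w$ and $v_c$ tend to $\tau^2/(K\iota^2)$, and $\beta\to\tau^2/\iota$.

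On the other hand, $a=K^{-1}\sum_k\psi_k(X_k)$ has $b(a)=1$, and (\ref{scales}) gives $v_*\le\sigma^2(a)\le(1+KL^{-1/2})/K$. Therefore $\limsup v_*/v_w\le\iota^2/\tau^2$.

As $t$ runs over $[0,1]$, $\beta_0=\tau^2/\iota$ runs over $[1,K]$. The identity $K\iota-\tau^2=(K-1)(1-t)^2$ shows that $e_K(\beta_0)=\iota^2/\tau^2$. Part (a) supplies the matching lower bound. \qed

\subsection{Proofs of Theorems \ref{main}(c) and \ref{width}}\label{A6}

\emph{Theorem \ref{width}(a).} Take a decomposable design with blocks of size at most $d$ whose faces include the blocks of $\A$. It has at most $m$ blocks, since each block adds a variable. The information in each block is at most $H^{(d)}$, the sensitivity matrix of the design of all $d$-element sets. By Step 1 of Section \ref{A1}, the Markov extension is a joint model for $\A$ with $I\preceq mH^{(d)}$. Thus $v_*(\A)\ge G^T(H^{(d)})^{-1}G/m$ by (\ref{CR}). The Cauchy--Schwarz inequality gives $v_c^{(d)}\le\binom mdG^T(H^{(d)})^{-1}G$, and the assertion follows.

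\medskip
\emph{The two negative statements.} Let $\Gamma$ be the graph of $\A$. Let $\mathcal B=\A$ in Theorem \ref{main}(c), and let $\mathcal B$ be the design of all $d$-element sets in Theorem \ref{width}(b). Faces now refer to $\mathcal B$. They include all vertices and edges of $\Gamma$.

\emph{Step 1: A haven.} There is a map that assigns to each face $B$ a nonempty connected set $Z(B)$ of vertices of $\Gamma$, with
\begin{equation}\label{haven}
Z(B)\cap B=\emptyset,\qquad Z(B)\subseteq Z(B')\ \text{ whenever }B'\subseteq B .
\end{equation}
Seymour and Thomas (1993) proved that such a map, called a haven, exists on the sets of size at most $d$ whenever the treewidth is at least $d$. This covers Theorem \ref{width}(b).

For Theorem \ref{main}(c), recall that a design is decomposable if and only if its graph has no chordless cycle of length at least four and every clique lies in a block (Beeri et al., 1983). Let $Z_0$ be such a cycle, or a clique that lies in no block. A face meets a chordless cycle in at most two vertices, which are then adjacent. In both cases $Z(B)=Z_0\setminus B$ is nonempty and connected, and satisfies (\ref{haven}).

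\emph{Step 2: Parity constraints.} Let $\Gamma_0$ be the connected graph induced on $Z(\emptyset)$. By (\ref{haven}) it has at least two vertices. Let $L$ be its number of edges. A vertex $j$ of $\Gamma_0$ carries a vector $x_j$ of bits $x_{j,e}$, one for each incident edge $e$. Its sample space consists of the vectors with odd sum at one chosen vertex, and of those with even sum at every other vertex. Outside $\Gamma_0$, $x_j$ is constant.

Call an edge $e=\{i,j\}$ \emph{violated} if $x_{i,e}\ne x_{j,e}$. The number of violated edges is always odd. Hence
\[
W=\#\{\text{violated edges}\}-1
\]
satisfies $0\le W\le L$ on the whole sample space. It is additive for $\A$.

If two edges $e,e'$ meet at $j$, flipping $x_{j,e}$ and $x_{j,e'}$ changes the status of just these two edges. Since $\Gamma_0$ is connected, every odd set of edges is the violated set of some configuration. Let $U_e$ be the uniform law on the configurations that violate only $e$, and let $P^\circ=L^{-1}\sum_eU_e$.

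The flip carries $U_e$ to $U_{e'}$ and changes only $x_j$. Since $Z(B)$ is connected and disjoint from $B$, the margin of $U_e$ on a face $B$ is the same for all edges $e$ of $\Gamma_0$ that meet $Z(B)$. Denote this margin by $\mu_B$. It has three properties.

\begin{itemize}
\item[(i)] If $B'\subseteq B$, then $\mu_{B'}$ is the margin of $\mu_B$, by (\ref{haven}).
\item[(ii)] $\mu_B\le LP^\circ_B$, where $P_B^\circ$ is the margin of $P^\circ$.
\item[(iii)] Under $\mu_B$ no edge inside $B$ is violated, because such an edge does not meet $Z(B)$.
\end{itemize}

By (i), the densities of the $\mu_B$ with respect to the uniform law have the same Hoeffding components on common subsets. The sum of these components over all faces defines a signed measure $\mu$ of total mass one with margins $\mu_B$. By (iii), $\int W\,d\mu=-1$.

\emph{Step 3: The model.} Let $U$ be uniform on all configurations, and let $0<\eps\le1/2$. For $\theta$ near $\theta_0=0$,
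\[
P_\theta=(1-\eps)P^\circ+\eps U+\theta(\mu-P^\circ)
\]
is a strictly positive law. By (ii), its marginal scores $s'_B$ at zero satisfy $|s'_B|\le2L$. Also $E_\theta[W]=\eps E_U[W]-\theta$.

Independently of $x$, let $\zeta\in\{-1,1\}^m$ have density $1+\theta\sum_{C\ne\emptyset}\prod_{j\in C}\zeta_j$ with respect to the uniform law. Put $Y_j=(x_j,\zeta_j)$. This model is strictly positive for small $|\theta|$, and its margins satisfy (C1) and (C2). Its marginal scores are
\[
s_B=s'_B(x)+t_B(\zeta),\qquad t_B=\sum_{\emptyset\ne C\subseteq B}\ \prod_{j\in C}\zeta_j .
\]
The $t_B$ with $B\ne\emptyset$ are linearly independent. Under the law of $Y$ at $\theta=0$ we therefore have
\[
\Var\Big(\sum_{B\ne\emptyset}w_Bs_B\Big)\ge c|w|^2,\qquad\Big|\sum_{B\ne\emptyset}w_BE[s_B^2]\Big|\le C|w|,
\]
with $c,C>0$ not depending on $\eps$. Thus $v_w\ge c/C^2$ for the design $\mathcal B$.

Finally, $b(-W)=1$. Every law with the null margins on $\A$ satisfies $E[W^2]\le LE[W]\le\eps L^2$. Hence $v_*(\A)\le\eps L^2$. Letting $\eps\to0$ proves both statements. \qed

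\begin{thebibliography}{99}
\small
\bibitem{ABD} Atserias, A., Bulatov, A. and Dalmau, V. (2007). On the power of $k$-consistency. \emph{Proceedings of ICALP 2007}.
\bibitem{BFMY} Beeri, C., Fagin, R., Maier, D. and Yannakakis, M. (1983). On the desirability of acyclic database schemes. \emph{J. ACM} 30, 479--513.
\bibitem{B} Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. Roy. Statist. Soc. B} 36, 192--236.
\bibitem{BRW} Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.} 19, 1316--1346.
\bibitem{CP} Cocci, M. D. and Plagborg-M\o ller, M. (2021). Standard errors for calibrated parameters. arXiv preprint.
\bibitem{CR} Cox, D. R. and Reid, N. (2004). A note on pseudolikelihood constructed from marginal densities. \emph{Biometrika} 91, 729--737.
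\bibitem{DP} Daskalakis, C. and Pan, Q. (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. \emph{Proceedings of COLT 2017}.
\bibitem{OIL} de Oliveira, H., Ishii, Y. and Lin, X. (2026). Robust aggregation of correlated information. arXiv:2106.00088.
\bibitem{DL} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19, 668--701.
\bibitem{F} Fan, K. (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39, 42--47.
\bibitem{Ho} Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 263--265.
\bibitem{Hu} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\bibitem{JN} Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37, 2278--2300.
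\bibitem{JU} Julier, S. J. and Uhlmann, J. K. (1997). A non-divergent estimation algorithm in the presence of unknown correlations. \emph{Proceedings of the American Control Conference}.
\bibitem{L} Lindsay, B. G. (1988). Composite likelihood methods. \emph{Contemp. Math.} 80, 221--239.
\bibitem{LYS} Lindsay, B. G., Yi, G. Y. and Sun, J. (2011). Issues and strategies in the selection of composite likelihoods. \emph{Statist. Sinica} 21, 71--105.
\bibitem{MPZ} Mart\'in, N., Pardo, L. and Zografos, K. (2016). On divergences tests for composite hypotheses under composite likelihood. arXiv preprint.
\bibitem{P} Pardo, L. (2006). \emph{Statistical Inference Based on Divergence Measures}. Chapman \& Hall/CRC.
\bibitem{ST} Seymour, P. D. and Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory B} 58, 22--33.
\bibitem{Ts} Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}.
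\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{VRF} Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. \emph{Statist. Sinica} 21, 5--42.
\bibitem{V} Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. \emph{Theory Probab. Appl.} 7, 147--163.
\bibitem{XR} Xu, X. and Reid, N. (2011). On the robustness of maximum composite likelihood estimate. \emph{J. Statist. Plann. Inference} 141, 3047--3054.
\bibitem{XRX} Xu, X., Reid, N. and Xu, L. (2016). Note on information bias and efficiency of composite likelihood. arXiv:1612.06967.
\end{thebibliography}

\end{document}
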